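# Preferences Are as Good as Rewards: A Black-Box Reduction for Dueling Bandits with an Unknown Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandits model problems in which a learner must optimize a reward function from noisy pairwise preferences. Most regret bounds for them are derived one reward class at a time, assume a known preference model, and pay a factor exponential in the range of the rewards. We show that none of this is necessary when the arm set is path-connected. For every reward class, any bandit algorithm that uses numerical ratings can be converted into a dueling algorithm with the same regret, up to polylogarithmic factors and additive terms. The conversion does not know the link function and uses its regularity only near zero. For analytic links it accepts any algorithm for binary ratings, and for non-smooth links it accepts any algorithm for ratings of bounded variance. It follows that the two kinds of feedback have essentially the same minimax regret, in particular for neural network rewards. We also show that the result fails if the arms are disconnected or the comparisons are noiseless.

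## 1 Introduction

In dueling bandits, a learner repeatedly presents two arms and observes which one is preferred (Yue and Joachims, 2009). The framework suits search, recommendation and the tuning of generative models, where people compare options more reliably than they score them. The probability that one arm beats another is usually modeled as a *link function* of their reward difference. The standard choice is the logistic link of the Bradley–Terry–Luce (BTL) model.

Rewards in these applications are rarely linear, so dueling algorithms have been designed separately for concave, Lipschitz, kernel and neural rewards. For neural rewards, Verma et al. (2025) prove regret of order $\tilde d\sqrt T/\kappa_\mu$. Here $\tilde d$ is an effective dimension and $\kappa_\mu$ is the smallest slope of the known link, which is about $e^{-B}$ for BTL rewards of range $B$. They note that this is worse than the bounds for numerical rewards, and they attribute the loss to preference feedback. This raises a question about the whole area: *is optimization from preferences actually harder than optimization from ratings?*

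In this paper, we show that it is not, provided that the arms can be joined by paths. Take any class of rewards normalized to $[0,1]$, and any rating-based algorithm with regret $R$ on this class and its affine contractions. Using that algorithm as a black box, we obtain dueling regret
$$\mathrm{polylog}\cdot B\,\big(R+\sqrt T+B\big)$$
for rewards of range $B$ (Theorem 2). The term $BR$ is just the original regret in the units of the reward. The link is unknown, and it may be completely flat outside a small neighborhood of zero.

The earlier reduction of Ailon et al. (2014) for structured arm sets uses the linear link, under which a duel is already an unbiased rating. An unknown link is much harder to handle. Learning it first would cost a nonparametric rate, and every calibration duel incurs regret. We instead use the fact that equal winning probabilities indicate equal reward differences. This lets us copy a difference along a path, double it, and compute its binary digits (Theorem 1). Randomizing the number of digits then produces a rating at polylogarithmic expected cost.

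The reduction gives guarantees under an unknown link for neural, kernel and concave rewards (Section 4). Its two main assumptions cannot be dropped (Theorem 3). It concerns a fixed arm set, and does not cover contexts that change after every duel.

## 2 Problem Setting

**Dueling bandits.** Let $\mathcal X$ be an arm set and $\mathcal F$ a class of functions $\mathcal X\to[0,1]$. The unknown reward is $f:\mathcal X\to[0,B]$, where $B\ge1$ and $f/B\in\mathcal F$. In each of $T\ge2$ rounds, the learner selects a pair $(a,b)$ and observes $y\in\{0,1\}$, where $y=1$ means that $a$ won.

**Stochastic preference model.** Given the past, $\mathbb P(y=1)=\mu(f(a)-f(b))$ for an unknown link $\mu:\mathbb R\to[0,1]$.

**Assumption 1.** The link is nondecreasing and $\mu(-z)=1-\mu(z)$. For a known $\rho\in(0,1/4]$, all its difference quotients on $[-\rho,\rho]$ lie in $[\rho,1/\rho]$.

We call the link *analytic* if, in addition, $\mu-\frac12$ extends from $[-\rho,\rho]$ to a holomorphic function of modulus at most one on the complex disc $|z|\le\rho$. The logistic, probit, Cauchy and linear links are analytic with $\rho=1/5$, as are all their mixtures.

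**Assumption 2.** Any two arms $a,b$ are joined by a known path $\gamma_{ab}:[0,1]\to\mathcal X$ with $|f(\gamma_{ab}(t))-f(\gamma_{ab}(t'))|\le L|t-t'|^\eta$, for known $L\ge1$ and $\eta\in(0,1]$.

This holds for Hölder rewards on convex sets and spheres. The reward need not be monotone along a path, and a path may pass through very bad arms.

**Rating bandits.** A rating algorithm pulls one arm $x_t$ per round and receives a rating with conditional mean $g(x_t)$. Ratings are *binary* if they lie in $\{0,1\}$. They have *bounded variance* if their conditional variance is at most one, their law being otherwise arbitrary. Preferences cannot distinguish $(f,\mu)$ from $(\lambda f+\beta,\mu(\cdot/\lambda))$, so we require the rating algorithm to work on
$$\overline{\mathcal F}=\{\lambda \bar f+\beta:\ \bar f\in\mathcal F,\ 0<\lambda\le1,\ 0\le\beta\le1-\lambda\}.$$
It has *regret $R$* if $\mathbb E\sum_{t\le T}(\sup g-g(x_t))\le R$ for every $g\in\overline{\mathcal F}$.

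**Performance measure.** Let $\Delta(x)=\sup f-f(x)$. A duel $(a,b)$ has regret $(\Delta(a)+\Delta(b))/2$, and $\mathfrak R_T$ is the sum over $T$ duels. This is the average regret, which also bounds the weak regret. Put
$$\Lambda=\log_2(LBT)/(\eta\rho).$$
We write $U\lesssim V$ if $U\le\Lambda^CV$ for an absolute constant $C$.

## 3 Dueling Bandits from Rating Bandits

We first measure reward differences without knowing the link. We then turn these measurements into ratings for a given algorithm $\mathcal A$.

### 3.1 Reward Estimation Using a Ruler

Let $\varphi=\mu-\frac12$, and call $s(a,b)=\varphi(f(a)-f(b))$ the *advantage* of $a$ over $b$. Let $\psi$ be the inverse of $\varphi$ on $[-\rho^2,\rho^2]$. Its difference quotients lie in $[\rho,1/\rho]$. With $z=f(a)-f(b)$ and $s=s(a,b)$, Assumption 1 gives
$$\rho|s|\le|z|\le B|s|/\rho^2,\qquad\text{and}\qquad z=\psi(s)\ \text{ if }|s|<\rho^2.\tag{1}$$
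We fix the constants
$$h=\frac{\rho^4}{64},\quad K=\frac{32}{\rho^2},\quad J=\lceil\log_2T\rceil+2,\quad M=\frac{400J}{\rho^5},\quad A=1000MJ,\quad H=\Big\lceil\frac{2B}{\rho h}\Big\rceil .$$
A pair $(a,b)$ is a *segment* if $|s(a,b)|\le2h$. We use three basic routines.

- **Est**$(a,b,\tau)$ returns the mean $\hat s$ of $y-\frac12$ over $\lceil2\ln(2T)/(\rho\tau)^2\rceil$ duels. The call is *accurate* if $|\hat s-s(a,b)|\le\rho\tau$.
- **Test**$(a,b,v,\tau)$ computes $\hat s=\mathrm{Est}(a,b,\tau')$ for $\tau'=1,\frac12,\frac14,\dots$. If $|\hat s-v|>\rho\tau'$, it returns the sign of $\hat s-v$. Otherwise, if $\tau'\le\tau/2$, it returns "tie".
- **Locate**$(a,b,v,\tau)$ bisects $\gamma_{ab}$ to find an arm $w$ with $s(a,w)\approx v$. At a midpoint $w$ it calls $\mathrm{Test}(a,w,v,\tau)$. It returns $w$ on a tie, keeps the first half on a positive sign, and keeps the second half on a negative sign. After $\lceil\eta^{-1}\log_2(L/\tau)\rceil$ steps it returns the left endpoint.

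The learner holds a *scale* $D\in(0,h]$. This defines a unit $u=\psi(D)$ and a factor $\alpha=D/u\in[\rho,1/\rho]$, neither of which it knows. Given $\varepsilon>0$, a *ruler* is a pair of arms $(p,q)$ with $\Delta(p)\le\varepsilon$ and $f(p)-f(q)\ge3u$.

**Divide**$(a,b,\tau)$ counts whole units. It starts with $a_0=a$ and $k=0$. While $v=\mathrm{Est}(a_k,b,\tau)$ exceeds $D+\rho\tau$, it sets $a_{k+1}=\mathrm{Locate}(a_k,b,D,\tau)$ and increments $k$. It returns $k$ and the last $v$, clipped to $[0,D]$.

**Measure**$(a,b,\tau)$ performs long division by the unit.

1. Let $\hat s=\mathrm{Est}(a,b,\tau)$. If $|\hat s|\le10K\tau/\rho$, return $0$.
2. If $|\hat s|\ge KD$, report *overflow* and the sign of $\hat s$, and stop.
3. Swap $a$ and $b$ if $\hat s<0$. Let $(k_0,v_0)=\mathrm{Divide}(a,b,\tau)$.
4. Put $\tau_i=2^i\tau$, and let $I$ be the largest integer with $\tau_I\le\rho D/10$. For $i=1,\dots,I$, set
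$$w=\mathrm{Locate}(p,q,v_{i-1},\tau_i),\quad w'=\mathrm{Locate}(w,q,v_{i-1},\tau_i),\quad(k_i,v_i)=\mathrm{Divide}(p,w',\tau_i).$$
5. Return $\mathrm{sign}(\hat s)\,D\sum_{i=0}^Ik_i2^{-i}$.

### 3.2 Dueling Bandit Algorithms

Our algorithm, RULER, holds an *anchor* $x^0$ that is meant to satisfy $\Delta(x^0)\le\varepsilon$. When $\mathcal A$ queries an arm $x$, it produces a rating of $\theta=f(x)-f(x^0)$.

**Splitting a query into segments.** RULER stores a descending *ladder* of arms $w_0=x^0,w_1,\dots$, and also an ascending one. Both start with only the anchor. Put $\sigma=\rho h/10$. The routine **Place**$(x)$ first calls $\mathrm{Est}(x^0,x,\sigma)$. If the result has modulus at most $3h/2$, it sets $k=0$.

Suppose that the result exceeds $3h/2$. Call a rung $w$ *high* if $\mathrm{Est}(w,x,\sigma)>3h/2$, and *low* otherwise. Each rung is probed at most once per query, so $w_0$ is high. Place proceeds as follows.

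1. It probes rungs $1,2,4,\dots$, capped at the last rung, until one is low.
2. While the last rung $w$ is found to be high, it appends $\mathrm{Locate}(w,x,h,\sigma)$ and probes the new rung.
3. By binary search between the last high probe and the low probe, it finds $k$ with $w_{k-1}$ high and $w_k$ low.

A result below $-3h/2$ is handled on the ascending ladder, with all duel outcomes flipped. Place returns the pairs $(w_1,w_0),\dots,(w_k,w_{k-1}),(x,w_k)$, padded to $H$ pairs with copies of $(x^0,x^0)$. Their reward differences sum to $\theta$.

RULER picks one of these pairs $(a,b)$ uniformly at random. It also draws a level $j\ge0$ with probability $\pi_j=\frac34 4^{-j}$. The next step depends on the type of $\mathcal A$.

**Ratings of bounded variance (RULER-V).** If $j>J$, stop the current run of $\mathcal A$. Otherwise compute $Y_i=\mathrm{Measure}(a,b,2^{-i})$ for $i\in\{j-1,j\}$, with $Y_{-1}=0$. Send the rating $\frac12+Z/A$, where $Z=(Y_j-Y_{j-1})/\pi_j$.

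**Binary ratings (RULER-B).** This version keeps a guess
$$P_c(s)=\sum_{i=1}^Jc_i\,(s/8h)^i$$
of $\alpha\psi(s)$. The vector $c$ is the center of an ellipsoid, initially the ball of radius $2\sqrt J$ about the origin. To *cut* along a linear constraint violated by $c$ is to take one central-cut step of the ellipsoid method. Whenever $c$ leaves $[-2,2]^J$, we cut along a violated face.

*Audit.* If $j\le J$, put $\tau=2^{-j}$. Compute $Y=\mathrm{Measure}(a,b,\tau)$, and let $\hat s$ be $\mathrm{Est}(a,b,\tau)$ clipped to $[-2h,2h]$. If the constraint $|P_c(\hat s)-Y|\le3M\tau$ is violated, cut along it and stop the run.

*Rating.* Draw $X_1,\dots,X_J$ independently. Each is the mean of $y-\frac12$ over $\lceil J/(8h^2)\rceil$ duels of $(a,b)$, clipped to $[-4h,4h]$. Send a Bernoulli rating with mean $\frac12+Z/A$, where
$$Z=\sum_{i=1}^Jc_i\prod_{l\le i}(X_l/8h).$$

**Overflow.** In both versions, an overflow stops the run and doubles $D$. The pair $\{x,x^0\}$, with the better arm first, becomes the new ruler, and the ellipsoid is reset. Overflows and failed audits are called *updates*. Lemma 4 gives a bound $Q=O(J^4)$ on their number in an epoch.

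> **RULER.** Inputs: $\mathcal A$, its regret bound $R\ge\sqrt T$, and $T,B,L,\eta,\rho$.
>
> Set $R'=AHR/\rho$, $\Theta=1300R'/(\rho h)$ and $\varepsilon=B$. Pick any anchor $x^0$.
>
> While $n=\lceil40R'/\varepsilon\rceil$ is at most $T$, run an *epoch*:
>
> 1. Set $D=h2^{-J}$, discard the ruler, and reset the ladders and the ellipsoid.
> 2. Perform $N=4Q+\lceil16\ln T\rceil$ *runs*. A run starts a fresh copy of $\mathcal A$ and does the following for $t=1,\dots,n$.
>    - Receive $x_t$ from $\mathcal A$. Call $\mathrm{Place}(x_t)$ and let $k_t$ be its index.
>    - Duel $(x^0,x_t)$, with outcome $y_t$. Stop the run if $S_t=\sum_{i\le t}(k_i+y_i-\frac12)$ exceeds $\Theta$.
>    - Produce a rating as above.
>
>    A run that is not stopped nominates one of $x_1,\dots,x_n$ uniformly at random.
> 3. For each nominee $x$ in turn, replace $x^0$ by $x$ if $\mathrm{Test}(x^0,x,0,\min\{\varepsilon/4,\rho/2\})$ is negative.
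> 4. Halve $\varepsilon$.
>
> Then duel $(x^0,x^0)$ repeatedly. Halt after $T$ duels, wherever this happens.

### 3.3 Regret Analysis

Assumptions 1 and 2 are in force for Theorems 1 and 2. The first result says that a reward difference can be measured at the parametric rate, although the link is unknown and may be non-smooth.

**Theorem 1.** Suppose that all calls to Est are accurate, and that a ruler is available or $D\le2^{-J}$. Let $(a,b)$ be a segment, $z=f(a)-f(b)$, and $\tau\in[2^{-J},1]$. Then $\mathrm{Measure}(a,b,\tau)$ either returns $Y$ with
$$|Y-\alpha z|\le M\tau,$$
or reports overflow. In the latter case $|s(a,b)|\ge KD/2$ and the reported sign is correct. The regret of the call is $\lesssim(\varepsilon+\Delta(a)+B|z|)/\tau^2$.

The next theorem is our main result.

**Theorem 2.** Let $\mathcal F$ be any class. In each of the following two cases, RULER satisfies
$$\mathbb E[\mathfrak R_T]\le\Lambda^C\,B\,\big(R+\sqrt T+B\big)$$
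for an absolute constant $C$.

(a) $\mathcal A$ has regret $R$ with binary ratings, the link is analytic, and RULER-B is used.

(b) $\mathcal A$ has regret $R$ with ratings of bounded variance, the link is arbitrary, and RULER-V is used.

A third version covers the remaining combination.

(c) If $\mathcal A$ has regret $R$ with binary ratings and the link is arbitrary, the bound holds with an extra factor $1+\log\mathcal N$. Here $\mathcal N$ is the size of a sup-norm cover of $\mathcal F$ at scale $\rho/(16BT)$.

Parts (a) and (b) involve no dimension or complexity measure of $\mathcal F$, and no constant like $\kappa_\mu$. They also preserve computational efficiency. Each duel requires at most one step of $\mathcal A$, $O(1)$ path evaluations, and $\Lambda^{O(1)}$ arithmetic operations.

Both assumptions are needed for a statement about all classes.

**Theorem 3.** For every $T\ge2$ there is a class of $O(T)$-Lipschitz functions on $[0,2]$ that has a binary rating algorithm with regret $O(\sqrt T\log^2T)$. Yet every dueling policy has $\mathbb E[\mathfrak R_T]\ge BT/8$ for some member of the class in each of these cases.

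(i) Comparisons are noiseless, with ties broken by a fair coin, and $B=1$.

(ii) The link is known to be logistic, $B=\Theta(\log^2T)$, and the arms are restricted to a finite subset on which the rating algorithm still works.

By (i), noise in the comparisons is useful, because it reveals the size of a reward difference. By (ii), saturation is a real obstacle when arms of intermediate quality are missing.

### 3.4 Proof Sketch

**Theorem 1.** Each round of Step 4 doubles the current remainder and removes whole units. An error made in round $i$ is divided by $2^i$ in the answer, so tolerance $2^i\tau$ suffices. This round uses arms whose gaps may be $2^i$ times larger, but it needs $4^i$ times fewer duels. A small difference can therefore be compared with a large unit without paying the regret of the large unit.

**Theorem 2.** A measurement at level $j$ costs about $4^j$ duels and is made with probability about $4^{-j}$. In RULER-V the levels telescope, which gives a nearly unbiased rating with polylogarithmic variance and expected cost.

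Those ratings are heavy-tailed, so RULER-B uses the measurements only to audit a bounded estimator. A bias $\xi$ is detected with probability of order $\xi^2$, and it also contributes order $\xi^2$ to the Kullback–Leibler divergence from an unbiased run. Thus the audit detects the bias before $\mathcal A$ can. The ellipsoid method limits the number of detections.

Each epoch then halves the bound on the anchor's gap, at a cost comparable to the regret of $\mathcal A$. Complete proofs are in the appendices.

## 4 Further Implications of Our Algorithms and Theory

### 4.1 Minimax Regret and Neural Networks

Let $B=1$. Let $\mathfrak M_T^{\rm rate}$ be the minimax regret over $\mathcal F$ with binary ratings. Let $\mathfrak M_T^{\rm duel}$ be the minimax dueling regret over $\mathcal F$ and all analytic links with a given $\rho$.

**Corollary 1.** If $\mathcal F=\overline{\mathcal F}$ and all its members satisfy Assumption 2, then
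$$\tfrac12\,\mathfrak M_T^{\rm rate}\ \le\ \mathfrak M_T^{\rm duel}\ \le\ \Lambda^C\big(\mathfrak M_T^{\rm rate}+\sqrt T\big).$$

*Proof.* The upper bound is Theorem 2(a). The lower bound is a standard simulation (see, e.g., Sharma et al., 2026). Pull both arms, declare the higher rating the winner, and break ties at random. This is a duel with link $(1+z)/2$, and the two pulls have twice its regret. ∎

For example, take all $[0,1]$-valued networks of a fixed architecture on a ball or sphere, with 1-Lipschitz activations, an affine output layer, and parameters bounded by $W\ge1$. This class equals its closure $\overline{\mathcal F}$, and $\log L=O(\text{depth}\cdot\log(2W\cdot\text{width}))$, counting the input dimension in the width. Up to the additive $\sqrt T$, its two minimax regrets therefore agree within a factor polynomial in the depth and in logarithms. No kernel approximation is involved.

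### 4.2 Kernel and Concave Rewards

Theorem 2(a) transfers known rating bounds to unknown analytic links.

**Kernel rewards.** For fixed dimension and RKHS norm, rating regret $\tilde O(\sqrt{T\gamma_T})$ is attainable on a fine discretization, where $\gamma_T$ is the maximum information gain (Valko et al., 2013; Li and Scarlett, 2022). Adding a constant to the kernel covers $\overline{\mathcal F}$ and changes $\gamma_T$ by $O(\log T)$. For Hölder continuous kernels we obtain $\tilde O(B\sqrt{T\gamma_T}+B^2)$.

The ReLU neural tangent kernel on $\mathbb S^{d-1}$ has $\gamma_T=\tilde O(T^{1-1/d})$ (Kassraie and Krause, 2022). The dueling regret over the whole sphere is thus $\tilde O(BT^{1-1/(2d)}+B^2)$. This is sublinear without an assumption such as $\tilde d=o(\sqrt T)$.

**Concave rewards.** Fokkema et al. (2024) obtain stochastic rating regret at most $\tilde O(d^{7/4}\sqrt T)$ on convex bodies in $\mathbb R^d$. For Lipschitz concave rewards we obtain $\tilde O(Bd^{7/4}\sqrt T+B^2)$, without smoothness or strong concavity.

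**Non-smooth links.** Many rating algorithms use their observations only through confidence intervals built from repeated pulls of one arm. With median-of-means intervals, such algorithms work under bounded variance, so Theorem 2(b) applies to them.

## 5 Related Work

**Reductions between preferences and rewards.** The closest work is the Doubler algorithm of Ailon et al. (2014). It is analyzed for the linear link, and we borrow its idea of taking the reference arm from the previous epoch. Wang et al. (2023) reduce preference-based reinforcement learning to the reward-based case. They bound sample complexity, and they need a known link with slope bounded below and a base algorithm that tolerates reward errors. Their number of comparisons depends on the eluder dimension. Lu et al. (2026) convert duels into approximate gradients for online convex optimization.

**Dueling bandits with structured rewards.** For concave rewards, Yue and Joachims (2009) obtain $T^{3/4}$ regret. Kumagai (2017) obtains $\tilde O(\sqrt T)$ under strong concavity and smoothness. Kayal et al. (2025) reach the rate $\sqrt{T\gamma_T}$ for kernel rewards with a known logistic link, and Sharma et al. (2026) treat Lipschitz problems. Zhang et al. (2026) and Ben Yahmed et al. (2026) study general reward classes under a specified link. The results of Verma et al. (2025) and Zhang et al. (2026) allow changing contexts, which ours do not. To our knowledge, no earlier reduction preserves regret for every class under an unknown link.

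**Tools.** The identification of a utility from choice probabilities, up to an affine map, is classical (Debreu, 1958). Theorem 1 is a quantitative form of this fact that also controls regret. We use noisy binary search (Karp and Kleinberg, 2007), randomized multilevel debiasing (Rhee and Glynn, 2015), and the ellipsoid method (Grötschel et al., 1988). The product estimator in RULER-B follows the idea of Bernoulli factories for analytic functions (Nacu and Peres, 2005), where the function is known in advance.

## 6 Conclusion

On path-connected arm sets, preferences support essentially the same regret as ratings, even when the preference model is unknown. New guarantees for rating bandits on such sets therefore transfer directly to dueling bandits. We have not optimized the exponent $C$, and RULER is not intended for practical use in its present form. Two questions remain open. One is whether the factor $\log\mathcal N$ in Theorem 2(c) is necessary. The other is what form the equivalence takes when each context allows only one duel.

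## Appendix A. Theoretical Analysis for RULER

By Hoeffding's inequality, a call to Est is inaccurate with conditional probability at most $2(2T)^{-4}$. At most $T$ calls begin during the first $T$ duels.

We analyze the *corrected process*, in which each output of Est is projected onto $[s(a,b)-\rho\tau,\ s(a,b)+\rho\tau]$. It agrees with the real process for $T$ duels with probability at least $1-1/T$. The two expected regrets therefore differ by at most $B$.

We also let the corrected process finish all its epochs, even if this takes more than $T$ duels. This can only increase regret. Every tolerance passed to Locate is at least $\min\{2^{-J},\sigma\}$, so each call to Locate makes $\lesssim1$ tests.

### A.1 Guarantees for the Basic Routines

**Lemma 1.** Let $0\le v\le h$ and $\tau\le1$.

(i) Test returns the sign of $s(a,b)-v$, or returns a tie, in which case $|s(a,b)-v|\le\rho\tau$.

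(ii) If $v\le s(a,b)$ and $\tau\le\sigma$, Locate returns an arm $w$ with $|f(a)-f(w)-\psi(v)|\le\tau$.

Each routine uses $\lesssim\tau^{-2}$ duels and has regret $\lesssim(\Delta(a)+B(v+\tau))/\tau^2$.

*Proof.* Claim (i) follows from the accuracy of Est. Put $e=|s(a,b)-v|$. Test has stopped once $2\rho\tau'<e$ or $\tau'\le\tau/2$, so it uses $\lesssim\max\{e,\tau\}^{-2}$ duels. By (1), each has regret at most $\Delta(a)+B(v+e)/\rho^2$. Since $e/\max\{e,\tau\}^2\le1/\tau$, the cost bounds follow for Test. They do not depend on $b$, so they also hold for Locate.

For (ii), a tie gives the claim by (1) and the Lipschitz bound on $\psi$. Without a tie, the endpoints $w_-,w_+$ always satisfy $s(a,w_-)\le v\le s(a,w_+)$. Hence
$$f(a)-f(w_-)\le\psi(v)\le f(a)-f(w_+).$$
At the final depth, Assumption 2 gives $|f(w_-)-f(w_+)|\le\tau$. ∎

**Lemma 2.** Let $\tau\le\rho D/10$ and $z=f(a)-f(b)\ge-2\tau$. Then Divide returns $(k,v)$ with
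$$k\le|z|/(0.9u),\qquad|z-ku-\psi(v)|\le(k+3)\tau.$$
Its regret is $\lesssim(k+1)(\Delta(a)+B(|z|+\tau))/\tau^2$.

*Proof.* Note that $\tau\le u/10$. A step is taken only if $s(a_i,b)>D$, which implies $f(a_i)-f(b)>u$. By Lemma 1, the step reduces this difference by an amount within $\tau$ of $u$. This bounds $k$, and shows that the final remainder $z'=f(a_k)-f(b)$ is at least $-2\tau$.

At termination, $-D/5\le s(a_k,b)\le D+2\rho\tau$. Thus (1) applies, $z'\le u+2\tau$, and $\psi$ of the last estimate is within $\tau$ of $z'$. Clipping projects that value onto $[0,u]$, so $|\psi(v)-z'|\le3\tau$. Also $|z-ku-z'|\le k\tau$.

All the arms $a_i$ and $b$ have gap at most $\Delta(a)+|z|+\tau$. Locate is called only if $z>u\ge\rho D$. Lemma 1 now gives the regret bound. ∎

### A.2 Proof of Theorem 1

Step 1 has regret $\lesssim(\Delta(a)+|z|)/\tau^2$. If it returns zero, then
$$\alpha|z|\le\rho^{-2}(10K/\rho+\rho)\tau\le M\tau.$$
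Otherwise $\hat s$ has the correct sign, $|\hat s|/2\le|s(a,b)|\le2|\hat s|$, and $\tau\le|z|$. This proves the claims about overflow.

If Step 3 is reached, then $\tau<\rho D/10$. In particular $D>2^{-J}$, so a ruler is available, and $0\le I\le J$. We have $|z|\le2KD/\rho$, so Lemma 2 gives $k_0\le3K/\rho^2$ and
$$\big||z|-k_0u-\psi(v_0)\big|\le(k_0+3)\tau.\tag{2}$$

Consider round $i$. The first call to Locate is valid because $f(p)-f(q)\ge3u$ and $v_{i-1}\le D$. The second is valid because $f(w)-f(q)\ge2u-\tau_i\ge u$. Therefore $f(p)-f(w')$ is within $2\tau_i$ of $2\psi(v_{i-1})$, and it lies in $[-2\tau_i,2.2u]$. Lemma 2 gives $k_i\le2$ and
$$|2\psi(v_{i-1})-k_iu-\psi(v_i)|\le7\cdot2^i\tau.\tag{3}$$
Divide (3) by $2^i$, sum over $i$, and add (2). The maximality of $I$ gives $2^{-I}\psi(v_I)\le2^{-I}u\le20\tau/\rho^2$. Hence
$$\Big||z|-u\sum_{i=0}^Ik_i2^{-i}\Big|\le\big(3K/\rho^2+3+7J+20/\rho^2\big)\tau\le\rho M\tau.$$
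Multiplying by $\alpha=D/u\le1/\rho$ proves the error bound.

Step 3 has the claimed regret by Lemma 2. From (2) and (3),
$$\psi(v_i)\le2^i(\psi(v_0)+7i\tau)\lesssim2^i|z|.$$
Since $\Delta(p)\le\varepsilon$, Lemmas 1 and 2 bound the regret of round $i$ by $\lesssim(\varepsilon+B2^i|z|)/(4^i\tau^2)$. Summing over $i$ completes the proof. ∎

### A.3 Guarantees for the Ratings

In this subsection and in Lemmas 5 and 6, we fix an epoch with $\Delta(x^0)\le\varepsilon$.

**Lemma 3.** For a query $x$ with $\theta=f(x)-f(x^0)$, Place has the following properties.

(i) Every returned pair $(a,b)$ is a segment, and $|s(a,b)|\le2|s(x,x^0)|$.

(ii) We have $k+1\le H$. If $k\ge1$, then the sign of $\theta$ is known and $|\theta|\le k\le2|\theta|/(\rho h)$.

(iii) The average of $\Delta(a)+B|f(a)-f(b)|$ over the $H$ pairs is $\lesssim\varepsilon+|\theta|$.

(iv) Creating new rungs, and probing each for the first time, has total regret $\lesssim B^2$ in the epoch. The remaining regret of the call is $\lesssim\varepsilon+|\theta|$.

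*Proof.* If $k=0$, the only nontrivial pair is $(x,x^0)$. Its advantage has modulus at most $3h/2+\rho\sigma\le2h$, and the claims about this call follow from $H\ge B$.

Otherwise assume $\theta<0$; the other case is symmetric. Put $u_0=\psi(h)\ge\rho h$. A high rung $w$ has $s(w,x)>h$, so each extension is a valid call to Locate. Consecutive rungs therefore differ in reward by an amount within $\sigma\le u_0/10$ of $u_0$, and their advantage is at most $1.1h$.

Since $w_k$ is low, $s(w_k,x)\le2h$. Since $w_{k-1}$ is high, $f(w_k)-f(x)\ge-\sigma$, so $s(w_k,x)\ge-h/10$. Together with $s(x^0,x)>h$, this proves (i).

If $w_i$ is high, then $|\theta|\ge0.9(i+1)u_0$. Taking $i=k-1$ gives $k\le|\theta|/(0.9\rho h)$, and hence $k+1\le H$. The absolute reward differences of the segments sum to at most $2h(k+1)/\rho\le k$, so $|\theta|\le k$. This proves (ii).

Every probed rung has index at most $2i+1$ for some high rung $w_i$. All probed and returned arms thus have reward within $3|\theta|$ of $f(x^0)$. With $H\ge B$ and $k\lesssim|\theta|$, this gives (iii).

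A call probes $O(\log H)$ old rungs, using $\lesssim1$ duels for each. Each ladder has at most $H\lesssim B$ rungs, and a new rung costs $\lesssim1$ duels of regret at most $B$. This gives (iv). ∎

Since $\pi_j4^j\le1$, Theorem 1 and Lemma 3 bound the expected cost of a rating in either version. Excluding new rungs,
$$\mathbb E[\text{regret of serving the query }x\mid\text{past},x]\lesssim\varepsilon+|\theta|.\tag{4}$$
The next lemma checks that Theorem 1 always applies, and it analyzes the audit.

**Lemma 4.**

(i) Each overflow produces a ruler for the doubled scale. There are at most $J$ overflows in an epoch.

(ii) For an analytic link, RULER-B makes at most $Q=O(J^4)$ updates in an epoch.

(iii) In RULER-B, condition on the past and on the selected segment, and let $z$ be its reward difference. Put $\xi=\mathbb E[Z]-\alpha z$, and let $\chi$ be the probability that the audit causes an update. Then $|Z|\le2$ and
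$$\xi^2\le192M^2(\chi+4^{-J}).\tag{5}$$

*Proof.* (i) Initially $D\le2^{-J}$, so Theorem 1 applies without a ruler. On an overflow, Theorem 1 and Lemma 3 give $|s(x,x^0)|\ge KD/4$. Hence
$$|\theta|\ge\rho KD/4=8D/\rho\ge3\psi(2D).$$
The sign of $\theta$ is known from Place if $k\ge1$, and from Measure if $k=0$. The better of $x$ and $x^0$ has gap at most $\varepsilon$, so the pair is a ruler. Also $KD/2\le2h$, so $2D\le h$. Since $D$ starts at $h2^{-J}$, it doubles at most $J$ times.

(ii) On the complex circle $|\zeta|=\rho^3/4$, Cauchy's estimates give
$$|\varphi(\zeta)-\varphi'(0)\zeta|\le2|\zeta|^2/\rho^2=8h,\qquad|\varphi'(0)\zeta|\ge16h.$$
By Rouché's theorem, $\varphi(\zeta)=s$ has exactly one root inside this circle for every complex $s$ with $|s|<8h$. Thus $\psi$ extends holomorphically to that disc, with modulus at most $\rho^3/4$. It follows that
$$\alpha\psi(s)=\sum_{i\ge1}c_i^\star(s/8h)^i\qquad\text{with }|c_i^\star|\le1.$$

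Let $\mathcal C\subset[-2,2]^J$ be the cube of sup-norm radius $2^{-J}$ around $(c_1^\star,\dots,c_J^\star)$. On $[-4h,4h]$, every $c'\in\mathcal C$ satisfies $|P_{c'}-\alpha\psi|\le2\cdot2^{-J}$. On the same interval, every $P_c$ with $c\in[-2,2]^J$ is Lipschitz with constant $1/h\le M$. In any audit, all $c'\in\mathcal C$ therefore satisfy
$$|P_{c'}(\hat s)-Y|\le M\tau+2\tau+M\tau\le3M\tau.$$
So the ellipsoid contains $\mathcal C$ for as long as $D$ is unchanged.

A central cut multiplies the volume by at most $e^{-1/(2J+2)}$. Comparing the initial ball with $\mathcal C$, there are at most $2J(J+1)\ln(2^{J+1}\sqrt J)$ cuts for each of the at most $J+1$ scales. This proves (ii).

(iii) Since $|X_l|\le4h$, we have $|Z|\le2$. Put $s=s(a,b)$ and $\bar s=\mathbb E[X_1]$. By Hoeffding's inequality, clipping occurs with probability at most $2e^{-J}$, so $|\bar s-s|\le2^{-J}$. Independence gives $\mathbb E[Z]=P_c(\bar s)$.

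In an audit at tolerance $\tau$ without overflow, we have $|P_c(\hat s)-P_c(\bar s)|\le2M\tau$ and $|Y-\alpha z|\le M\tau$. An update therefore occurs whenever $|\xi|>6M\tau$.

If $|\xi|\le6M2^{-J}$, then (5) holds. Otherwise let $j\le J$ be the smallest level with $6M2^{-j}<|\xi|$. Since $\alpha|z|\le1$, we have $|\xi|\le3$, so $j\ge1$ and $2^{-j}\ge|\xi|/(12M)$. Hence $\chi\ge\pi_j\ge\xi^2/(192M^2)$. ∎

### A.4 Proof of Theorem 2

Replacing $R$ by $\max\{R,\sqrt T\}$, we may assume $R\ge\sqrt T$. Note that $BR\le R'\lesssim BR$ and $n\varepsilon\le41R'$.

Within a run, put $\theta_t=f(x_t)-f(x^0)$ and $m_t=k_t+s(x^0,x_t)$. Then $S_t-\sum_{i\le t}m_i$ is a martingale whose increments have conditional variance at most $1/4$. Moreover,
$$\rho|\theta_t|-2\varepsilon/\rho\ \le\ m_t\ \le\ 3|\theta_t|/(\rho h).\tag{6}$$
The upper bound follows from Lemma 3(ii) and (1). The lower bound has three cases.

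- If $k_t\ge1$, then $m_t\ge k_t/2\ge|\theta_t|/2$.
- If $k_t=0$ and $\theta_t\le0$, then $m_t\ge\rho|\theta_t|$.
- If $k_t=0$ and $\theta_t>0$, then $\theta_t\le\varepsilon$ and $m_t\ge-\varepsilon/\rho$.

**Lemma 5.** Excluding new rungs, each run has conditional expected regret $\lesssim BR$.

*Proof.* Let $\nu\le n$ be the number of queries in the run. The stopping rule gives $S_\nu\le\Theta+H$. By optional stopping and (6),
$$\rho\,\mathbb E\sum_{t\le\nu}|\theta_t|\le\Theta+H+2n\varepsilon/\rho\lesssim BR.$$
Now sum (4) over the queries. ∎

Call a run *successful* if it ends with an update or nominates an arm with gap at most $\varepsilon/4$.

**Lemma 6.** Given everything before it, each run is successful with probability at least $1/2$.

*Proof.* We compare the run with an *ideal run*. The ideal run keeps $D$, the ruler and $c$ fixed, ignores all stopping rules, and makes all $n$ queries. Let $z$ be the reward difference of the selected segment. Its ratings are defined as follows.

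*Binary ratings.* The ideal rating is Bernoulli with mean $\frac12+\alpha z/A$.

*Bounded variance.* The ideal run computes $Z$ as RULER-V does, with two changes. A call to Measure that overflows returns the exact value $\alpha z$. When $j>J$, which has probability $4^{-J-1}$, it uses $Z=4^{J+1}(\alpha z-Y_J)$. The levels telescope, so $\mathbb E[Z]=\alpha z$ given the segment. Theorem 1 gives $|Y_j-Y_{j-1}|\le3M2^{-j}$, and so
$$\mathbb E[Z^2]\le12M^2(J+1)+4M^2\le A^2.$$

In both cases, the reward differences of the $H$ segments sum to $\theta_t$. The ideal rating of $x_t$ therefore has conditional mean $g(x_t)$, where
$$g=\frac12+\frac{\alpha}{AH}\big(f-f(x^0)\big).$$
Since $\alpha B/(AH)\le1/2$, we have $g\in\overline{\mathcal F}$. The ideal ratings are of the type that $\mathcal A$ requires, and $n\le T$. Hence, in the ideal run,
$$\mathbb E\sum_{t\le n}\Delta(x_t)\le AHR/\alpha\le R',\qquad\mathbb E\sum_{t\le n}|\theta_t|\le R'+n\varepsilon\le42R'.$$

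By Markov's inequality, the nominee has gap above $\varepsilon/4$ with probability at most $0.1$. Likewise $\sum_t|\theta_t|>420R'$ with probability at most $0.1$. By Kolmogorov's inequality, the martingale part of $S_t$ ever exceeds $5\sqrt T$ with probability at most $0.01$. Outside the last two events, (6) gives $S_t\le\Theta$ for all $t$. So with probability at least $0.79$, the ideal run never crosses $\Theta$ and has a good nominee.

For RULER-V, the actual run agrees with the ideal run until it stops. A level $j>J$ is drawn with probability at most $T4^{-J-1}\le0.01$. The actual run is thus successful with probability at least $0.78$.

For RULER-B, apply the actual stopping rules to the ideal run. This stopped ideal run is successful with probability at least $0.79$. Compare the two stopped transcripts, omitting the duels used to compute $Z$. Their transition laws differ only in the Bernoulli ratings. The means of these differ by $\xi_t/A$, and the actual mean lies in $[1/4,3/4]$.

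We use the chain rule, the inequality $\mathrm{kl}(v,v')\le(v-v')^2/(v'(1-v'))$, and (5). They give
$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le\frac{16}{3A^2}\cdot192M^2\;\mathbb E_{\rm ideal}\sum_t(\chi_t+4^{-J})\le\frac{2048M^2}{A^2}<\frac1{200}.$$
The sum is over the queries that reach the audit stage. We used $n4^{-J}\le1$ and $\mathbb E\sum_t\chi_t\le1$, which holds because a run contains at most one update. By Pinsker's inequality, the two laws are within $0.05$ in total variation. The actual run is thus successful with probability at least $0.74$. ∎

**Proof of parts (a) and (b).** Consider an epoch that starts with $\Delta(x^0)\le\varepsilon$. By Lemma 6 and the Azuma–Hoeffding inequality, more than $N/4\ge Q$ runs are successful with probability at least $1-e^{-N/8}\ge1-T^{-2}$. At most $Q$ runs end with an update, so some nominee then has gap at most $\varepsilon/4$.

In Step 3 of the epoch, the anchor's reward never decreases. By Lemma 1 and (1), a tie implies a reward difference of at most $\varepsilon/4$. The new anchor therefore has gap at most $\varepsilon/2$.

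Each of these tests has regret $\lesssim B+B/\varepsilon$, and $B/\varepsilon\le Bn/R'\le T/R\le R$. With Lemmas 3 and 5, the expected regret of the epoch is
$$\lesssim NBR+B^2.\tag{7}$$

The first anchor has gap at most $B$. There are at most $\log_2T$ epochs, since $40B/\varepsilon\le n\le T$ in each of them. The probability that some epoch fails is thus at most $1/T$, and this event contributes at most $B$ to the expected regret. We apply (7) to each epoch on the event that all earlier epochs succeeded.

If all epochs succeed, the final anchor has gap less than $40R'/T$. The closing phase then costs at most $40R'$. Since $N\lesssim1$, the total is $\lesssim BR+B^2$. ∎

**Proof of part (c).** We change only the guess used by RULER-B. Take the cover of $\mathcal F$ to be $[0,1]$-valued. Let $\mathcal G$ consist of all functions $\alpha'B\bar f$, with $\bar f$ in the cover and $\alpha'$ in a grid of $[\rho,1/\rho]$ with spacing $2^{-J-1}/B$. Then $\log|\mathcal G|\lesssim1+\log\mathcal N$. Since $2^{-J}\ge1/(8T)$, some $G^\star\in\mathcal G$ is uniformly within $2^{-J}$ of $\alpha f$.

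Replace the ellipsoid by a set $V$, which is reset to $\mathcal G$ whenever the ellipsoid would be reset. For a segment $(a,b)$, each $G\in V$ predicts $G(a)-G(b)$, clipped to $[-2,2]$. Let $Z$ be a median of these predictions. The audit fails if $|Z-Y|>3M\tau$. In that case, we delete every $G$ whose prediction is farther than $3M\tau$ from $Y$.

A failed audit deletes at least half of $V$ and never deletes $G^\star$. Lemma 4(ii) thus holds with $Q\lesssim1+\log\mathcal N$. An update again occurs whenever $|Z-\alpha z|>6M\tau$, so (5) holds. Lemmas 5 and 6 are unchanged, and (7) gives the result. ∎

## Appendix B. Proof of Theorem 3

Let $m=\lceil\log_2(4T)\rceil$, and put $x_i=i/(m+1)$ for $0\le i\le m+1$. For $\omega\in\{0,1\}^m$, define $f_\omega$ on $[0,1]$ by linear interpolation of the values
$$f_\omega(0)=\frac12,\qquad f_\omega(x_i)=\frac12-\frac{2i+\omega_i}{4(m+1)}\quad(1\le i\le m),\qquad f_\omega(1)=0.$$
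Split $[1,2]$ into $2^m$ equal intervals indexed by $\{0,1\}^m$. There, $f_\omega$ is zero except for a symmetric tent of height one on interval $\omega$. These functions are $O(T)$-Lipschitz. The finite arm set in (ii) consists of the points $x_i$ and the centers of all the intervals.

**Ratings.** For $g=\lambda f_\omega+\beta$,
$$g(0)-g(1)=\frac\lambda2,\qquad\frac{g(0)-g(x_i)}{g(0)-g(1)}=\frac{2i+\omega_i}{2(m+1)}.$$
Pull the points $x_i$ in rotation, with Hoeffding intervals that hold simultaneously with probability at least $1-1/T$. Stop when their radius is at most $1/(100m)$ times the estimate of $g(0)-g(1)$. Rounding the estimated ratios then recovers $\omega$, and the algorithm pulls the center of the tent from then on.

Exploration lasts at most $\min\{T,\,O(m^3\lambda^{-2}\log T)\}$ rounds, each with regret at most $\lambda$. The expected regret is therefore $O(\sqrt{m^3T\log T})=O(\sqrt T\log^2T)$.

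**Duels.** Draw $\omega$ uniformly at random. Every $f_\omega$ is strictly decreasing on $[0,1]$. Until the policy touches the tent, noiseless comparisons therefore agree with those of a fixed reference function that has no tent.

The reference run touches the interiors of at most $2T\le2^m/2$ intervals. So the tent is never touched with probability at least $1/2$. On that event the regret is at least $BT/2$, which proves (i).

For (ii), take $B=4(m+1)\ln(4T)$. On the finite arm set, distinct values of $Bf_\omega$ differ by at least $\ln(4T)$. Logistic and noiseless comparisons can thus be coupled to agree in all $T$ rounds with probability at least $3/4$. The tent is then never touched with probability at least $1/4$, and the expected regret is at least $BT/8$. ∎
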